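\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amssymb,mathtools,enumerate}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{pro}{\textbf{Proposition}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{Definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{rmk}{\textbf{Remark}}

\title{\LARGE \bf Distributed Attitude Estimation on $SO(3)$ with Byzantine Agents:\\ The Threshold Is Two Fifths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study leaderless attitude estimation on $SO(3)$ from drifting gyros and noisy relative attitude measurements, when up to $f\le N-2$ of the $N$ agents are Byzantine. The healthy agents must recover their attitudes up to a common, slowly drifting rotation, for all motions and all initial estimates. They use deterministic rules, a common clock and unsigned messages. Faulty agents can falsify messages, but not the sensors of healthy agents. We prove that the critical fraction of faults is two fifths, rather than the one third that governs consensus and clock synchronization. If $f<2N/5$ and non-adjacent agents are joined by $2f+1$ disjoint paths, then any accuracy and any drift rate can be achieved with sufficiently good sensors and sufficiently fast communication. If $f\ge 2N/5$, then on every graph, and for all positive sensor error bounds, every observer with a bounded correction rate has a worst-case asymptotic error above $\pi/40$. The gain is a three-dimensional effect: the same problem for planar headings is unsolvable once $f\ge N/3$. Our observer establishes feasibility, and its communication cost is very large.
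\end{abstract}

\section{Introduction}
A group of vehicles that carries only gyros and relative attitude sensors cannot find its absolute orientation. It can, however, estimate all attitudes up to one common rotation, and this is enough for many localization and formation tasks. The topology of $SO(3)$ rules out global asymptotic stabilization by continuous feedback \cite{Bhat}. Consensus-based designs such as \cite{Sarlette,Tron} give local or almost global results. Boughellaba and Tayebi \cite{BT} obtained a globally asymptotically stable hybrid observer on undirected trees. The hybrid synchronization laws in \cite{Mayhew,BT25,Lin} also use trees. The conclusion of \cite{BT} points out the weakness of this topology, which is that a single failed agent can break the network. This leads to a basic question. How many failures can an attitude observer withstand, if the graph is as redundant as we wish?

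We consider Byzantine failures, in which an agent may send arbitrary and conflicting messages. Without signatures, the standard answer is $N>3f$. This condition is necessary for exact agreement \cite{PSL,Dolev}, for approximate agreement within the range of the healthy inputs \cite{FLM}, and for clock synchronization \cite{DHS,FLM}. It also limits the resilient consensus rules used in control \cite{LeBlanc}. The closest work on orientations that we know of is by Islam, Magnin, Sorg and Wehner \cite{Islam}. They align static reference directions once, on a complete network with $N>3f$. For clocks, a recent topological lower bound on the stabilization time is given in \cite{Rybicki}.

A heading integrated from a drifting gyro behaves like a drifting clock, so one might expect the same answer for attitudes. We show that the answer is different. We keep the sensing model of \cite{BT}, in which each agent measures its neighbors with its own sensors, and we add bounded sensor errors. Observers are deterministic and share a clock. They must work for all motions with a bounded correction rate. The contributions are as follows:
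\begin{enumerate}
\item For $f<2N/5$ we construct an observer that reaches any prescribed accuracy in a fixed time, from every initial estimate, and keeps it forever. It needs $2f+1$ disjoint paths between non-adjacent agents, sufficiently small sensor errors and sufficiently fast communication. In particular, three agents can tolerate one Byzantine member.
\item The main ingredient is a protocol for approximate agreement on a direction in the plane when $f<2N/5$. It replaces the exact agreement on a switching decision, which is unavailable when $N\le3f$.
\item For $2N/5\le f\le N-2$ we prove that no observer on any graph guarantees accuracy $\pi/40$, however small the positive sensor error bounds are. We also prove that planar headings require $N>3f$.
\end{enumerate}
To our knowledge, this is the first exact fault threshold for attitude estimation with drifting gyros.

Several tools are classical. We use the message trees of \cite{PSL}, the relaying scheme of \cite{Dolev}, the covering networks of \cite{FLM}, and the geometric view of protocols from \cite{HS}. Turning the arrival time of a flooded signal into an approximately agreed number goes back to Lamport \cite{Lamport}. The impossibility proof uses the topological charge of Skyrme \cite{Skyrme}.

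Section \ref{s2} collects preliminaries and Section \ref{s3} states the problem. Section \ref{s4} constructs and analyzes the observer. Section \ref{s5} proves the impossibility results, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}
\subsection{Notations}
The Euclidean norm is $|\cdot|$, and $[x]^\times y=x\times y$ for $x,y\in\mathbb R^3$. For $R,R'\in SO(3)$, let $\vartheta(R,R')\in[0,\pi]$ be the rotation angle of $R^TR'$. This is a bi-invariant metric, and speeds on $SO(3)$ refer to it.

We identify $\mathbb R^4$ with the quaternions, with basis $1,\mathbf i,\mathbf j,\mathbf k$. The rotation associated with $q\in\mathbb S^3$ is $\mathcal R(q)$, and $\pm q$ are its \emph{lifts}. The map $\mathcal R$ doubles the length of curves, so
\begin{equation}\label{chord}
\vartheta(\mathcal R(q),\mathcal R(q'))\le\pi|q-q'|.
\end{equation}

\subsection{Communication and Fault Model}
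The agents are the vertices $\mathcal V=\{1,\dots,N\}$ of a known undirected graph $\mathcal G$. They share a clock and exchange messages with their neighbors in rounds of duration $\tau$. A receiver knows which neighbor sent a message, but messages are not signed.

An unknown fixed set of at most $f$ agents is \emph{faulty}, where $1\le f\le N-2$. These agents may send anything, or nothing, on each link. The other agents are \emph{healthy} and follow deterministic rules. A missing or malformed message is replaced by a default value.

The following elementary fact is used to combine relayed measurements.
\begin{lem}\label{median}
Suppose that at least $f+1$ of $2f+1$ given points of a metric space are within distance $d$ of an unknown point $z$. Then one can select, without knowing $d$, one of the given points that is within $3d$ of $z$.
\end{lem}
\begin{proof}
Among the balls that are centered at a given point and contain $f+1$ given points, take a smallest one, and select its center. Its radius is at most $2d$, and it contains a point within $d$ of $z$.
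\end{proof}

\section{Problem Statement}\label{s3}
The attitude $R_i\in SO(3)$ of agent $i$ obeys
\begin{equation}
\dot R_i=R_i[\omega_i]^\times .
\end{equation}

\begin{assumption}\label{a1}
Each $\omega_i$ is measurable and bounded. No bound is given to the observer, whose guarantees must hold for all such motions.
\end{assumption}

\begin{assumption}\label{a2}
Each healthy agent $i$ has a measurable gyro signal $\omega_i^y$. For each neighbor $j$, healthy or not, it also has a continuous signal $R^y_{ij}\in SO(3)$. At all times,
\begin{equation}
|\omega_i^y-\omega_i|\le\rho,\qquad \vartheta(R^y_{ij},R_i^TR_j)\le\epsilon .
\end{equation}
\end{assumption}

As in \cite{BT}, the estimates evolve according to
\begin{equation}\label{obs}
\dot{\hat R}_i=\hat R_i[\omega_i^y-\hat R_i^T\sigma_i]^\times .
\end{equation}
An \emph{observer with rate $\mu$} is any causal rule that produces the messages of each healthy agent and a correcting term $|\sigma_i|\le\mu$. The rule may use the clock and the agent's name, initial estimate, measurements and received messages. It may be discontinuous and have unlimited memory. An \emph{execution} is determined by the motions, the sensor errors, the initial estimates, the faulty agents and their messages.

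The error $\tilde R_i:=R_i\hat R_i^T$ satisfies
\[
\dot{\tilde R}_i=\tilde R_i[\sigma_i+\hat R_i(\omega_i-\omega_i^y)]^\times,
\]
so its speed is at most $\mu+\rho$. Define
\begin{equation}
\mathcal D(t):=\max_{i,j\text{ healthy}}\vartheta(\tilde R_i(t),\tilde R_j(t)).
\end{equation}
The goal in \cite{BT} is that all errors converge to one constant rotation. With sensor errors, the corresponding goal is that $\mathcal D$ and $\mu$ are both small.

\begin{Definition}
The graph $\mathcal G$ \emph{tolerates $f$ faults} if, for all $\delta,\mu>0$, there are $\epsilon,\rho,\tau>0$ and an observer with rate $\mu$ such that $\limsup_{t\to\infty}\mathcal D(t)\le\delta$ in every execution.
\end{Definition}

\begin{rmk}
Both the rate bound and the drift matter. Without the rate bound, agents on a complete graph could use the moving body frame of agent $1$, which says nothing about inertial attitudes. Without drift, they could record that frame once and integrate their gyros forever.
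\end{rmk}

The next assumption is used only for the positive result. It holds for every complete graph.
\begin{assumption}\label{a3}
Any two non-adjacent agents are joined by $2f+1$ internally disjoint paths.
\end{assumption}

Under Assumption \ref{a3}, $N$ rounds on $\mathcal G$ simulate one round on the complete graph. A message to a non-neighbor is sent along $2f+1$ disjoint paths, and the receiver takes the majority \cite{Dolev}.

\section{Resilient Distributed Attitude Estimation}\label{s4}
The observer periodically records the physical attitude of agent $1$, which can be measured even if that agent is faulty. It then moves the common frame slowly from one record to the next.

The difficulty is that all healthy agents must choose nearly the same path from slightly different data, while paths cannot be chosen continuously in terms of their endpoints. For planar headings, the choice is between turning left and turning right. On $\mathbb S^3$, the alternatives are connected by a circle of intermediate paths, as in Dirac's belt trick. It therefore suffices to agree approximately on a point of a circle, which we do first.

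\subsection{Agreement on a Direction}
In this subsection the graph is complete. Given an integer $r\ge1$, set
\begin{equation}\label{const}
M:=\lceil (r+2)e^{4N^2}\rceil,\quad S:=M-r,\quad L:=4M .
\end{equation}

\begin{pro}\label{circle}
Let $5f<2N$. There is a protocol with a finite number $K=K(N,r)$ of rounds that has the following property. Suppose that the healthy agents have inputs $c_i$ in a fixed finite set $\mathcal C\subset\mathbb Z^2$, and that these inputs differ by at most one in each coordinate. Then the healthy agents output unit vectors $u_i\in\mathbb R^2$ such that
\begin{equation}\label{task}
|u_i-u_j|\le\pi/r,\qquad u_i^Tc_i\ge-2L .
\end{equation}
\end{pro}

The output will turn gradually from $(1,0)$ to $(-1,0)$ according to the arrival time of an alarm. We will show that agents in the middle of this turn can agree exactly on which half circle to use.

\subsubsection{Views and Quorums}
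A \emph{view of level $k$} is a pair $x=(i,\xi)$. Here $i\in\mathcal V$ is its \emph{name}, and $\xi$ assigns an element of $\mathcal C$ to each word of length at most $k$ over the alphabet $\mathcal V$. The value at the empty word is written $c(x)=(c^1(x),c^2(x))$.

The truncation of $x$ to level $l\le k$ is $x|_l$. For $k\ge1$ and $j\in\mathcal V$, let $x\cdot j$ be the view $(j,\,w\mapsto\xi(jw))$ of level $k-1$. Iteration defines $x\cdot w$ for a word $w$.

The agents build views by relaying everything they hear. Agent $i$ starts with $\xi_i(\emptyset)=c_i$. In round $l$, each agent $j$ sends $\xi_j(w)$, for all words of length $l-1$, to all agents including itself. Agent $i$ stores the received value as $\xi_i(jw)$. This is all the communication in the protocol.

Put $h:=N-f$ and $s:=N-2f$. A \emph{quorum of level $k$} is a set $H$ of $h$ views of level $k$, with distinct names, such that for all $x,y\in H$:
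\begin{enumerate}[i)]
\item $c(x)$ and $c(y)$ differ by at most one in each coordinate;
\item if $k\ge1$ and $y$ has name $j$, then $x\cdot j=y|_{k-1}$.
\end{enumerate}
The views of any $h$ healthy agents form a quorum. Since $h\ge2$, any two healthy views lie in a common quorum. The definitions below range over all quorums, including those that do not occur in the actual execution.

A truncated quorum is a quorum. A statement made ``at level $l$'' refers to the truncations to that level. Let $\bar H$ be the set of names in $H$. Any two name sets have at least $s$ elements in common. Property ii) gives the following rule.
\begin{itemize}
\item[(R)] If two quorums share a view at level $k\ge1$, then at level $k-1$ they contain the same view for every common name.
\end{itemize}
The hypothesis $5f<2N$ is equivalent to each of the inequalities
\begin{equation}\label{count}
3s>h,\qquad h+2s>N .
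\end{equation}

A \emph{walk} of length $l$ is a sequence of $l$ quorums of the same level in which consecutive quorums share a view. It is \emph{taut} if no three consecutive quorums have a common name. The next lemma says that another walk cannot branch away from a taut one. It resembles the path-like structure of claw-free, net-free graphs \cite{Shepherd}, and it is the only place where \eqref{count} is used.

\begin{lem}\label{trap}
Let $H_{-1},H_0,H_1$ be a taut walk of level $k\ge2$. Let $Y',Y$ be quorums of level $k$ such that $Y'$ shares a view with $H_0$, and $Y$ shares a view with $Y'$. Then, at level $k-2$, $Y$ shares a view with one of $H_{-1},H_0,H_1$.
\end{lem}
\begin{proof}
The sets $\bar H_0\cap\bar H_{-1}$, $\bar H_0\cap\bar H_1$ and $\bar H_0\cap\bar Y'$ each have at least $s$ elements, and the first two are disjoint. Since $3s>h$, the third meets one of the first two. By symmetry, assume that $H_0,H_1,Y'$ have a common name.

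By (R), these three quorums share a view at level $k-1$. By (R) again, at level $k-2$ the quorum $Y'$ agrees with each of $H_0,H_1,Y$ on all common names.

The set $\bar H_0\cap\bar H_{-1}$ is disjoint from $\bar H_1$, so $\bar H_0\cup\bar H_1$ has at least $h+s$ elements. Since $h+2s>N$, it contains a name from $\bar Y\cap\bar Y'$. The view of $Y'$ with that name proves the claim.
\end{proof}

\subsubsection{Gradual Switching Mechanism}
Let $\mathcal A_0$ be the set of views of level $0$ with $c^1\ge0$. For $n\ge1$, a view of level $3n$ belongs to $\mathcal A_n$ if it lies in a quorum of level $3n$ that has a member $v$ with $v|_{3n-3}\in\mathcal A_{n-1}$.

For a view $x$ of level at least $3M$, the \emph{alarm time} $\lambda(x)$ is the least $n<M$ with $x|_{3n}\in\mathcal A_n$. If there is no such $n$, set $\lambda(x)=M$. Directly from the definitions:
\begin{itemize}
\item[(A1)] alarm times within a quorum differ by at most one;
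\item[(A2)] $\lambda(x)=0$ if and only if $c^1(x)\ge0$, and $\lambda(x)<M$ implies $c^1(x)\ge-M$.
\end{itemize}
A quorum of level at least $3M$ is \emph{transitional} if it has a member with $S<\lambda<M$. All its members then have $\lambda\ge S$. This property is preserved by truncation down to level $3M$. A walk is transitional if all its quorums are.

\begin{lem}\label{short}
No transitional walk of length $L$ is taut.
\end{lem}
\begin{proof}
Suppose that $H_1,\dots,H_L$ is transitional and taut.

Call a name $j$ \emph{$l$-credible} for a view $y$ if $y|_l$ lies in a quorum of level $l$ that has a member named $j$. An $l$-credible name is credible at all lower levels. Consider the triples $(b,y,j)$ with $1\le b\le L$, $y\in H_b$ and $j\in\mathcal V$. There are at most $LN^2$ of them. Say that a triple \emph{expires at stage $n$} if $j$ is $(3n-2)$-credible for $y$ but not $3n$-credible. A triple expires at no more than one stage. We show that too many triples expire.

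Fix a position $a$ with $M<a\le3M$. Choose $x\in H_a$ with $p:=\lambda(x)\in(S,M)$. Unwinding the definition of $\mathcal A_p$ gives quorums $Y_p,\dots,Y_1$, where $Y_n$ has level $3n$, and members $v_n\in Y_n$. They satisfy
\[
x|_{3p}\in Y_p,\qquad v_n|_{3n-3}\in\mathcal A_{n-1},
\]
and $v_n|_{3n-3}\in Y_{n-1}$ for $n\ge2$.

We claim that, for $1\le n\le p$, the quorum $Y_n$ shares a view at level $3n-2$ with some $H_{a_n}$, where $|a_n-a|\le p-n$. This is clear for $n=p$. If it holds for $n+1$, then at level $3n$ the quorum $Y_{n+1}$ meets both $H_{a_{n+1}}$ and $Y_n$. Also $1<a_{n+1}<L$. Lemma \ref{trap} gives the claim for $n$.

Now let $1\le n<S$. Let $y\in H_{a_n}$ be a view that belongs to $Y_n$ at level $3n-2$, and let $j$ be the name of $v_n$. Then $j$ is $(3n-2)$-credible for $y$, and
\[
(y|_{3n-2})\cdot j=v_n|_{3n-3}\in\mathcal A_{n-1}.
\]
Suppose that $j$ were $3n$-credible for $y$. By property ii), the member named $j$ of the corresponding quorum would truncate to this same element of $\mathcal A_{n-1}$. Hence $y|_{3n}\in\mathcal A_n$, which contradicts $\lambda(y)\ge S$. Thus $(a_n,y,j)$ expires at stage $n$.

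Each of the $2M$ positions $a$ is therefore within $M-n-1$ of a triple that expires at stage $n$. One triple serves fewer than $2(M-n)$ positions, so at least $M/(M-n)$ triples expire at stage $n$. Summing over the stages and using \eqref{const},
\[
LN^2\ge\sum_{n=1}^{S-1}\frac{M}{M-n}\ge M\ln\frac{M}{r+1}>4MN^2=LN^2 .
\]
This is a contradiction.
\end{proof}

\subsubsection{Exact Agreement During a Transition}
A walk $H_1,\dots,H_l$ \emph{joins $x$ to $y$ and spells $w$} if there are views $x=y_0,\dots,y_l=y$ with $y_{m-1},y_m\in H_m$, and $w$ is the word formed by the names of $y_1,\dots,y_l$. We allow $l=0$, in which case $x=y$. If the level is $k\ge l$, property ii) gives
\begin{equation}\label{spell}
y|_{k-l}=x\cdot w .
\end{equation}

Consider a transitional walk of length greater than $L$ and level greater than $3M$. By Lemma \ref{short}, three consecutive quorums have a common name. By (R), they share a view one level lower, where the middle quorum can be deleted. Repeating this step gives the following rule.
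\begin{itemize}
\item[(S)] Views joined by a transitional walk of length at most $2L$ at level $k\ge3M+L$ are joined by one of length at most $L$ at level $k-L$.
\end{itemize}

Put $k_p:=3M+2Lp$. Let $\mathcal U_0$ be the set of views of level $k_0$ with $c^2\ge0$. Let $\mathcal U_{p+1}$ be the set of views of level $k_{p+1}$ that are joined, by a transitional walk of length at most $L$, to a view $y$ with $y|_{k_p}\in\mathcal U_p$.

For a view of higher level, $x\in\mathcal U_p$ means $x|_{k_p}\in\mathcal U_p$. Walks of length zero show that $x\in\mathcal U_p$ implies $x\in\mathcal U_{p+1}$. Set
\[
P:=(N+1)^L+1,\qquad K:=k_{P+1}.
\]
The next proof adapts the usual counting argument for flooding with crash faults \cite{Lynch}.

\begin{lem}\label{flood}
If $x\in\mathcal U_{P+1}$, then $x\in\mathcal U_P$ and $c^2(x)\ge-L$.
\end{lem}
\begin{proof}
We claim that, for each $0\le q\le P$, a transitional walk of length at most $L$ and level $k_q+L$ joins $x$ to a view in $\mathcal U_q$. For $q=P$, truncate the walk in the definition of $\mathcal U_{P+1}$. Given the walk for $q\ge1$, truncate it to level $k_q$ and append the walk in the definition of $\mathcal U_q$. Rule (S) then gives the walk for $q-1$, since $k_q-L=k_{q-1}+L$.

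The case $q=0$ and property i) yield $c^2(x)\ge-L$.

Suppose that $x\notin\mathcal U_P$. For $q<P$, let $w_q$ be a word spelled by the walk for $q$. By \eqref{spell}, $x\cdot w_q\in\mathcal U_q$. If a transitional walk of level $k_{q+1}$ starting at $x$ spelled $w_q$, then by \eqref{spell} it would end in $\mathcal U_q$. This would give $x\in\mathcal U_{q+1}$, and hence $x\in\mathcal U_P$.

So $w_q$ can be spelled by a transitional walk from $x$ at level $k_q+L$, but not at level $k_{q+1}$ or above. The words $w_0,\dots,w_{P-1}$ are therefore distinct. This is impossible, since fewer than $P$ words have length at most $L$.
\end{proof}

\noindent\textit{Proof of Proposition \ref{circle}:}Let $x_i$ be the view of agent $i$ after $K$ rounds. The agent sets $b_i=1$ if $x_i\in\mathcal U_P$ and $b_i=-1$ otherwise. It outputs
\[
u_i:=(\cos\theta_i,\ b_i\sin\theta_i),\quad \theta_i:=\frac{\pi}{r}\max\{0,\lambda(x_i)-S\}.
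\]
All the sets involved are finite, so this is a finite computation.

By (A1), healthy agents have $|\theta_i-\theta_j|\le\pi/r$. If either angle is $0$ or $\pi$, then $|u_i-u_j|\le\pi/r$, whatever the signs are. Otherwise $x_i$ and $x_j$ lie in a common transitional quorum. In that case $x_i\in\mathcal U_P$ implies $x_j\in\mathcal U_{P+1}$, and hence $x_j\in\mathcal U_P$ by Lemma \ref{flood}. By symmetry $b_i=b_j$, and again $|u_i-u_j|\le\pi/r$.

By (A2), $c^1(x_i)\cos\theta_i\ge-M$ in each of the cases $\lambda=0$, $0<\lambda<M$ and $\lambda=M$. If $b_i=1$, then $c^2(x_i)\ge-L$ by Lemma \ref{flood}. If $b_i=-1$, then $x_i\notin\mathcal U_0$, so $c^2(x_i)<0$. Therefore $u_i^Tc_i\ge-M-L\ge-2L$. \hfill$\blacksquare$

\subsection{Hybrid Distributed Attitude Observer}
Given $\delta\in(0,1]$ and $\mu>0$, set $r:=\lceil20/\delta\rceil$, $T:=20/\mu$ and $t_n:=nT$. Let $L$ and $K$ be as above.

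Each agent integrates its gyro, $\dot G_i=G_i[\omega_i^y]^\times$, from any $G_i(0)\in SO(3)$. Define
\[
Z_i:=R_iG_i^T,\qquad W_i:=G_i\hat R_i^T .
\]
The unknown rotation $Z_i$ has speed at most $\rho$. The rotation $W_i$ is known to agent $i$, and \eqref{obs} gives
\begin{equation}\label{W}
\tilde R_i=Z_iW_i,\qquad \dot W_i=W_i[\sigma_i]^\times .
\end{equation}
Choosing $\sigma_i$ thus amounts to choosing a trajectory of $W_i$ with speed at most $\mu$. Set $\sigma_i=0$ on $[0,2T)$. For every $n\ge0$, the agents perform the following steps. The communication in Steps 1 and 2 takes place during $[t_{n+1},t_{n+2})$.

\emph{Step 1: recording.} Agent $1$, with $R^y_{11}:=I_3$, and each of its neighbors take a continuous lift $\gamma_i$ of $G_iR^y_{i1}$ on $[t_n,t_{n+1}]$. They record
\[
m_i^n:=\gamma_i(t_n)^{-1}\gamma_i(t_{n+1}),\qquad B_i^n:=R^y_{i1}(t_n).
\]
Every other agent $i$ obtains $2f+1$ candidates for each of these two quantities, along disjoint paths from agent $1$. On each path, the neighbor of agent $1$ sends its two records. Each later agent leaves the first record unchanged. It multiplies the second on the left by its own measurement of its predecessor at time $t_n$. Agent $i$ selects $m_i^n$ and $B_i^n$ by Lemma \ref{median}. All agents set $F_i^n:=G_i(t_n)B_i^n$.

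\emph{Step 2: choosing a path.} The agents run the protocol of Proposition \ref{circle} with the inputs
\[
c_i:=\big(\lfloor8L\langle m_i^n,\mathbf i\rangle\rfloor,\ \lfloor8L\langle m_i^n,\mathbf j\rangle\rfloor\big).
\]
The output $u_i$ is regarded as a unit quaternion in the span of $\mathbf i$ and $\mathbf j$. Consider the piecewise linear curve in $\mathbb R^4$ that passes through $1$, $u_i$ and $m_i^n$ at the parameter values $0$, $1/2$ and $1$. Let $p_i^n:[0,1]\to\mathbb S^3$ be its normalization.

\emph{Step 3: flowing.} Choose $e_i^n\in\mathbb R^3$, with $|e_i^n|\le\pi$, such that $W_i(t_{n+2})=\exp([e_i^n]^\times)F_i^n$. For $\zeta\in[0,1]$, follow
\begin{equation}\label{flow}
W_i(t_{n+2}+\zeta T)=\exp\big((1-\zeta)[e_i^n]^\times\big)F_i^n\,\mathcal R(p_i^n(\zeta)).
\end{equation}

\begin{thm}\label{upper}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $5f<2N$. There is $\kappa_N>0$, depending only on $N$, such that the following holds for all $\delta\in(0,1]$ and $\mu>0$. If
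\begin{equation}\label{small}
\epsilon+\frac{\rho}{\mu}\le\kappa_N\delta,\qquad \tau\le\frac{T}{(K+2)N},
\end{equation}
then Steps 1--3 define an observer with rate $\mu$, and in every execution
\[
\mathcal D(t)\le\delta\qquad\text{for all }t\ge60/\mu .
\]
\end{thm}
\begin{proof}
The bound on $\tau$ leaves time for the relays of Step 1 and for $K$ simulated rounds. Put $\nu:=3(N\epsilon+\rho T)$. By \eqref{const}, $L\delta$ is bounded in terms of $N$ alone. We can therefore choose $\kappa_N$ so that \eqref{small} implies
\begin{equation}\label{nu}
\nu\le\frac1{16L}\le\frac1{64r}.
\end{equation}

We first bound the errors in the records. Let $q_1$ be a continuous lift of $R_1$, and put $m^n:=q_1(t_n)^{-1}q_1(t_{n+1})$. Let $i$ be healthy and equal or adjacent to $1$. Then $G_iR^y_{i1}$ stays within $\epsilon$ of $Z_i^TR_1$. By continuity, some continuous lift $z_i$ of $Z_i$ satisfies $|\gamma_i-z_i^{-1}q_1|\le\epsilon/2$ throughout $[t_n,t_{n+1}]$. Hence
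\[
|m_i^n-m^n|\le\epsilon+\rho T/2 .
\]
For any other healthy agent, at least $f+1$ of its paths have only healthy internal vertices. Each such path delivers a quaternion with the accuracy above, and a rotation within $N\epsilon$ of $R_i(t_n)^TR_1(t_n)$. This holds whether or not agent $1$ is healthy. By Lemma \ref{median} and the speed bound on $Z_i$, every healthy agent has
\begin{equation}\label{rec}
|m_i^n-m^n|\le\nu,\qquad \vartheta(Z_i(t)F_i^n,R_1(t_n))\le\nu
\end{equation}
for all $t\in[t_n,t_{n+3}]$.

Next we bound the rate. By \eqref{nu} and \eqref{rec}, healthy inputs in Step 2 differ by at most one in each coordinate, so Proposition \ref{circle} applies. It gives
\[
8L\langle u_i,m_i^n\rangle\ge-2L-\sqrt2\ge-4L .
\]
Thus $\langle u_i,m_i^n\rangle\ge-1/2$, and also $\langle1,u_i\rangle=0$. The piecewise linear curve therefore has norm at least $1/2$, and its speed is at most $4$. Normalization is $2$-Lipschitz on vectors of norm at least $1/2$. So $p_i^n$ has speed at most $8$, and for healthy $i,j$,
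\begin{equation}\label{paths}
|p_i^n(\zeta)-p_j^n(\zeta)|\le2\max\{\pi/r,2\nu\}=2\pi/r .
\end{equation}
The speed of \eqref{flow} is at most $(\pi+16)/T\le\mu$.

Finally, let $n\ge1$. Then $W_i(t_{n+2})=F_i^{n-1}\mathcal R(m_i^{n-1})$, while $R_1(t_{n-1})\mathcal R(m^{n-1})=R_1(t_n)$. By \eqref{chord} and \eqref{rec}, $Z_i(t_{n+2})W_i(t_{n+2})$ is within $(1+\pi)\nu$ of $R_1(t_n)$. Comparing with \eqref{rec} for $F_i^n$ gives $|e_i^n|\le(2+\pi)\nu\le6\nu$.

It follows from \eqref{W}, \eqref{flow} and \eqref{rec} that $\tilde R_i(t_{n+2}+\zeta T)$ is within $7\nu$ of $R_1(t_n)\mathcal R(p_i^n(\zeta))$. With \eqref{chord}, \eqref{nu} and \eqref{paths}, we obtain
\[
\mathcal D(t)\le14\nu+\frac{2\pi^2}{r}\le\frac{20}{r}\le\delta
\]
for all $t\ge t_3=60/\mu$.
\end{proof}

\begin{rmk}
For fixed $N$, the accuracy is linear in $\epsilon+\rho/\mu$. The constants and the number of rounds are far too large for direct implementation. When $N>3f$, Step 2 can be simplified: the agents agree on the list of inputs \cite{PSL} and output the direction of its coordinatewise median, or $(1,0)$ if the median is zero. The purpose of Proposition \ref{circle} is the range $N/3\le f<2N/5$, where such agreement is impossible.
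\end{rmk}

\section{Limits of Fault Tolerance}\label{s5}
\subsection{Attitudes in Three Dimensions}
When $5f\ge2N$, the faulty agents can imitate a network shaped like a three-dimensional lattice. The estimates on this lattice carry a topological charge. Suitable motions create charge throughout the volume, whereas bounded corrections can remove it only through the boundary.

Call a field $E:\{0,\dots,n\}^3\to SO(3)$ \emph{tame} if $\vartheta(E_v,E_w)\le0.3\pi$ for all adjacent $v,w$. A tame field has lifts $e_v$ such that adjacent lifts are at spherical distance at most $0.15\pi$. Indeed, continuing a lift around a unit square moves it by less than $\pi$, so it closes up, and unit squares generate all cycles. These lifts are unique up to a common sign.

Extend the lifts to a map $e:[0,n]^3\to\mathbb S^3$ by multilinear interpolation and normalization. The eight lifts of a unit cube lie in the cap of radius $0.45\pi$ around any one of them. Hence the interpolant has norm at least $\cos(0.45\pi)$, and $e$ stays in that cap. Let $\Omega$ be the volume form of $\mathbb S^3$ with total mass one, and define
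\[
Q(E):=\int_{[0,n]^3}e^*\Omega .
\]
This does not depend on the common sign, because the antipodal map preserves $\Omega$.

\begin{lem}\label{charge}
There is an absolute constant $C>0$ such that:
\begin{enumerate}[i)]
\item Every tame field has $|Q(E)|\le Cn^3$.
\item If $E(t)$ is tame for all $t$ and each $E_v(t)$ has speed at most $\mu$, then $|Q(E(t))-Q(E(t'))|\le C\mu n^2|t-t'|$.
\item Let $g:[0,n]^3\to\mathbb S^3$ be $(\pi/800)$-Lipschitz for the spherical distance, and equal to $1$ on the boundary. If $E$ and $E'_v:=E_v\mathcal R(g(v))$ are tame, then $Q(E')=Q(E)+\int g^*\Omega$.
\end{enumerate}
\end{lem}
\begin{proof}
The spatial derivatives of $e$ are bounded by an absolute constant, which gives i).

In ii), choose the lifts continuously in time. The time derivative of $e$ is then bounded by a constant times $\mu$. Since $d\Omega=0$, Stokes' theorem for Lipschitz maps expresses the change of $Q$ as an integral over $[t,t']\times\partial[0,n]^3$. The integrand is bounded by a constant times $\mu$, which gives ii).

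In iii), adjacent values of $e_vg(v)$ are less than $\pi/2$ apart, so they are the lifts used to define $e'$. The maps $e'$ and $eg$ coincide on the boundary. On each unit cube, comparison with a corner shows that they are within $0.9\pi+\sqrt3\pi/800<\pi$ of each other. Their normalized linear homotopy is therefore well defined and fixes the boundary, so $Q(E')=\int(eg)^*\Omega$.

Let $\mathrm{mul},\mathrm{pr}_1,\mathrm{pr}_2$ be the product map and the projections on $\mathbb S^3\times\mathbb S^3$. The closed form $\mathrm{mul}^*\Omega-\mathrm{pr}_1^*\Omega-\mathrm{pr}_2^*\Omega$ integrates to zero on both factors. By the K\"unneth formula it is exact; this is the Polyakov--Wiegmann identity \cite{PW}. Hence $\int(eg)^*\Omega-\int e^*\Omega-\int g^*\Omega$ depends only on the boundary values of $(e,g)$. Comparing with $(e,1)$ shows that it is zero.
\end{proof}

\begin{thm}\label{lower}
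Suppose that Assumptions \ref{a1} and \ref{a2} hold, and that $2N/5\le f\le N-2$. For every graph, all $\epsilon,\rho,\tau,\mu>0$ and every observer with rate $\mu$, there is an execution in which
\[
\limsup_{t\to\infty}\mathcal D(t)>\pi/40 .
\]
In this execution, the initial estimates are exact.
\end{thm}
\begin{proof}
Smaller measurement errors are admissible, so we may assume that $\epsilon\le\pi/400$.

\emph{A virtual network.} The hypotheses force $f\ge2$ and $4\le N\le\lfloor5f/2\rfloor$. We can thus partition $\mathcal V$ into nonempty sets $\mathcal V_0,\mathcal V_1,\mathcal V_2,\mathcal V_3$ of sizes at most $f$, $\lceil f/2\rceil$, $\lfloor f/2\rfloor$ and $\lfloor f/2\rfloor$, respectively.

For an integer $n$ to be chosen, consider the \emph{sites} $(v,l)\in\mathbb Z_{2n}^3\times\mathbb Z_3$ and their permutations
\begin{gather*}
\alpha_1=\mathrm{id},\qquad \alpha_2(v,l)=(v,l+1),\\
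\alpha_3(v,l)=(v+\mathbf e_l,l),
\end{gather*}
where the $\mathbf e_l$ are the three coordinate vectors. Representing residues by $0,\dots,2n-1$, the \emph{position} of a site is the point of $\{0,\dots,n\}^3$ with coordinates $\min\{v_k,2n-v_k\}$.

Place a copy of every agent at every site. For each site $p$, form four \emph{teams}:
\begin{itemize}
\item the copies of $\mathcal V_1\cup\mathcal V_2\cup\mathcal V_3$ at $p$;
\item for $a=1,2,3$, the copies of $\mathcal V_0$ at $p$ together with the copies of $\mathcal V_a$ at $\alpha_a(p)$.
\end{itemize}
Link any two copies that belong to a common team. Each copy is then linked to exactly one copy of every other agent. It can therefore run the given observer, using the links that correspond to edges of $\mathcal G$. Each team omits at most $f$ names, and it occupies one position or two adjacent positions.

\emph{The signals.} Put $b:=\lceil4\pi/\epsilon\rceil$, and tile the half-space $x_1\ge0$ of $\mathbb R^3$ by the cubes of the lattice $b\mathbb Z^3$. On the ball inscribed in a cube with center $x^0$, let
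\[
g(x):=-\exp\big(2\pi(x-x^0)/b\big),
\]
where vectors are read as pure quaternions. Let $g=1$ everywhere else in $\mathbb R^3$. This map is $(2\pi/b)$-Lipschitz, and it sends each open ball diffeomorphically onto $\mathbb S^3\setminus\{1\}$. After replacing $g$ by $g^{-1}$ if necessary, $\int_{[0,n]^3}g^*\Omega=(n/b)^3$ whenever $b$ divides $n$.

With $C$ from Lemma \ref{charge}, put $\beta:=4C\mu b^3$. Choose a positive multiple $n$ of $b$ with $n\ge\beta\epsilon/\rho$. For a position $v$ and $0\le t\le n/\beta$, define
\[
H_v(t):=\mathcal R\big(g(v_1-n+\beta t,\,v_2,\,v_3)\big).
\]
Then $H_v(0)=I_3$ and $H_v(n/\beta)=\mathcal R(g(v))$. Adjacent positions always satisfy $\vartheta(H_v,H_w)\le4\pi/b\le\epsilon$.

Give every copy the initial estimate $I_3$ and the constant relative measurements $I_3$. The gyro signal at position $v$ is periodic, with two phases of duration $n/\beta$ each. In the first phase it is the body angular velocity of $H_v$. In the second phase it is zero.

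\emph{Each team sees a real execution.} Fix a team with positions $v$ and $w$, possibly equal. Declare its names healthy and all other names faulty. A faulty agent sends to each healthy agent the messages of the corresponding linked copy.

All true attitudes start at $I_3$. The faulty agents and the agents at $v$ follow the gyro signal of $v$ exactly. The agents at $w$ follow their own gyro signal exactly during each first phase, so they remain within $\epsilon$ of the others. During each second phase, they return along a shortest geodesic to the attitude of the others. This needs a speed of at most $\epsilon\beta/n\le\rho$.

Assumptions \ref{a1} and \ref{a2} hold in this execution. By induction on the rounds, the healthy agents have the same estimates as their copies in the team.

\emph{The contradiction.} Suppose that $\limsup\mathcal D\le\pi/40$ in each of these finitely many executions. We have $\hat R_i=\tilde R_i^TR_i$ and $\pi/40+\epsilon<\pi/36$. So after some time, any two estimates within a team are at most $\pi/36$ apart.

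Fix an agent in $\mathcal V_1$. For $v\in\{0,\dots,n\}^3$, let $E_v(t)$ be the estimate of its copy at the site $(v,0)$. Its copies at $p$ and $\alpha_a(p)$ are connected through three teams. The sites $(v,0)$ and $(v+\mathbf e_l,0)$ differ by at most three applications of $\alpha_2^{\pm1}$ and $\alpha_3$. Hence, for all large $t$, adjacent values of $E(t)$ are within $9\pi/36=\pi/4$.

During a late first phase starting at $t^0$, consider the field $X_v(t):=E_v(t)H_v(t-t^0)^T$. It starts at $E(t^0)$, and it is tame because $\pi/4+\epsilon\le0.3\pi$. By \eqref{obs}, $\dot X_v=-[\sigma_v]^\times X_v$, so its speed is at most $\mu$. At the end of the phase, $E_v=X_v\mathcal R(g(v))$. During the second phase, $E_v$ itself has speed at most $\mu$.

By items ii) and iii) of Lemma \ref{charge}, every late period increases $Q(E)$ by at least
\[
\frac{n^3}{b^3}-C\mu n^2\,\frac{2n}{\beta}=\frac{n^3}{2b^3}.
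\]
Thus $Q(E)$ is unbounded, which contradicts item i).
\end{proof}

Theorems \ref{upper} and \ref{lower} together give the main result.

\begin{cor}
Let $1\le f\le N-2$, and suppose that Assumptions \ref{a1}--\ref{a3} hold. Then $\mathcal G$ tolerates $f$ faults if and only if $f<2N/5$.
\end{cor}

\begin{rmk}
For small $\epsilon$, the motions in the proof of Theorem \ref{lower} have angular speeds at most of order $\rho+\mu/\epsilon^2$. The theorem therefore uses Assumption \ref{a1}. It does not determine the threshold when a speed limit is fixed first and $\epsilon$ is then made small.
\end{rmk}

\subsection{Planar Headings}
Fix an axis. Call an observer \emph{planar} if its estimates remain rotations about that axis whenever all initial estimates and measurements are about that axis, whatever messages it receives. Every observer for headings on $SO(2)$ is of this kind. The following is the clock synchronization argument of \cite{FLM}, adapted to our setting.

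\begin{pro}\label{planar}
Let $N/3\le f\le N-2$. For every graph and all $\rho,\tau,\mu>0$, every planar observer with rate $\mu$ has an execution, with motions about the fixed axis, in which $\limsup_{t\to\infty}\mathcal D(t)=\pi$. This holds even if $\epsilon=0$.
\end{pro}
\begin{proof}
Partition $\mathcal V$ into three nonempty groups of size at most $f$. Arrange copies of these groups in cyclic order at the positions $p=0,\dots,6n-1$ of a ring, where $3n\rho>2\mu$. Link the copies at equal or consecutive positions. All initial estimates and relative measurements are $I_3$. The gyro rate at position $p$ is $\rho\min\{p,6n-p\}$ about the fixed axis.

Any two consecutive groups see a real execution in which the third group is faulty and all bodies rotate together. Choose one copy at each position and lift its heading estimate to $\mathbb R$. The lifts at positions $3n$ and $0$ separate at a rate of at least $3n\rho-2\mu>0$. Hence the difference between some two consecutive lifts is unbounded. By continuity, it equals an odd multiple of $\pi$ at arbitrarily late times.
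\end{proof}

Thus an observer that tolerates $N/3$ faults must sometimes move its estimates out of the plane, even when every agent turns about the same axis.

\begin{rmk}
Assumption \ref{a2} is also needed to pass one third. Suppose that a faulty agent could falsify what the sensors of healthy agents see, and let $N\le3f$. Take three static groups of size at most $f$, whose relative measurements compose to a half turn around the triangle. Any two groups could be the healthy ones. The three resulting errors sum to at least $\pi$, so one of them is at least $\pi/3$.
\end{rmk}

\section{CONCLUSIONS}\label{s6}
We have determined how many Byzantine agents a deterministic, synchronous attitude observer on $SO(3)$ can tolerate, when healthy sensors cannot be spoofed and the motions are unrestricted. On sufficiently connected graphs, tolerating $f$ faults requires exactly $\lfloor5f/2\rfloor+1$ agents or more, whereas planar headings require at least $3f+1$.

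The threshold has a geometric explanation. Below two fifths, taut chains of conflicting views cannot branch, and the intermediate paths available on $\mathbb S^3$ absorb the ambiguity along them. From two fifths on, the conflicting views can fill a three-dimensional lattice, where a topological charge defeats every observer.

Three questions remain open: whether the range $N/3\le f<2N/5$ admits an efficient protocol, what the exact condition is on graphs that violate Assumption \ref{a3}, and how a known speed limit changes the threshold.

\end{document}
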